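```latex
\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Fn}{\mathcal{F}_n}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\dd}{\mathrm{d}}

\title{The size of exact finite-mixture representations for species sampling processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Species sampling processes (SSPs) usually have infinitely many atoms, while inference rests on finitely many observations. We ask for the least expected number of atoms, $\kappa_n$, of a finite random measure whose first $n$ draws have exactly the law of $n$ draws from a given proper SSP. Such a measure always exists, and $\kappa_n$ is at least a quarter of $\EE c_{n^2}$, the expected number of clusters in a sample of size $n^2$. We prove that
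\[
\kappa_n\sim 4^{-\sigma}\,\Gamma(1-\sigma)\,\EE c_{n^2}
\]
for every Pitman--Yor process with discount $\sigma\in[0,1)$, and for every homogeneous normalized completely random measure whose L\'evy density is locally bounded away from zero and asymptotic to a multiple of $y^{-1-\sigma}$ at the origin. For stick-breaking priors with i.i.d.\ lengths, $\kappa_n$ has order $\log n$, under a logarithmic moment condition and a power lower bound on the density of the lengths near zero. The geometric process, in contrast, needs at least $(1/4-o(1))n$ atoms. For the Dirichlet process with mass $\alpha$, an explicit finite mixture with $2\alpha\log n+O(1)$ components on average is optimal up to an additive constant.
\end{abstract}

\noindent{\small\textbf{Keywords:} Bayesian nonparametrics; Gaussian quadrature; mixture of finite mixtures; normalized random measure; stick-breaking.}

\section{Introduction}

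Much of Bayesian nonparametrics is built on discrete random probability measures. The Dirichlet process \citep{Ferguson1973}, the Pitman--Yor process \citep{PitmanYor1997}, homogeneous normalized completely random measures \citep{Regazzini2003} and the geometric process \citep{Fuentes2010} are all \emph{proper species sampling processes} (SSPs). These have the form
\[
G=\sum_{j\ge1}w_j\,\delta_{\theta_j},\qquad w_j\ge0,\qquad \sum_{j\ge1}w_j=1\quad\text{a.s.},
\]
where the atoms $\theta_j$ are i.i.d.\ from a diffuse law $G_0$ on a Polish space and are independent of $\bw=(w_j)_{j\ge1}$ \citep{Pitman2006}. The weights are often specified by \emph{stick-breaking}, $w_j=v_j\prod_{i<j}(1-v_i)$, with lengths $v_j\in(0,1)$. In a mixture model, $n$ latent parameters are drawn from $G$, and each generates an observation through a kernel $f(\cdot\mid\theta)$. We write $c_n$ for the number of distinct values among the $n$ draws.

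There are two established ways to compute with finitely many weights. The first replaces $G$ by a finite prior, obtained by truncation \citep{IshwaranJames2001,Arbel2019,Campbell2019} or from exchangeable weights \citep{IshwaranZarepour2002,Lijoi2020,Lee2023,Nguyen2024}. This changes the law of the data, and the literature bounds or monitors the error; \citet{ArbelPrunster2017} do so by comparing moments. The second keeps the infinite prior and uses auxiliary variables to decide which atoms are visible \citep{Walker2007,Kalli2011}. Its cost for the Dirichlet process is studied by \citet{Franzolini2026}.

\citet{Mena2025} connected the two approaches. They showed that every proper SSP is the setwise average of a finite measure $G^\star_K$ with a random number $K$ of reweighted atoms. Their identity concerns one draw, so each observation needs its own index; a common index introduces extra dependence \citep{Mena2026}. This leaves two questions. Is an SSP mixture for $n$ observations exactly a finite mixture, with one number of components and one weight vector for the entire sample? If so, how many components does it need?

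We show that the answer to the first question is always yes, and we determine the least expected number of components $\kappa_n$, or its order, for the main classes of priors. The relevant quantity is the number of clusters in a sample of size $n^2$. Every proper SSP satisfies
\[
\tfrac14\,\EE c_{n^2}\le\kappa_n<\infty
\]
(Theorem~\ref{thm:general}). Our main result, Theorem~\ref{thm:main}, is the equivalence
\begin{equation}\label{eq:square}
\kappa_n\sim4^{-\sigma}\,\Gamma(1-\sigma)\,\EE c_{n^2}.
\end{equation}
It holds for all Pitman--Yor processes with discount $\sigma\in[0,1)$, and for normalized completely random measures whose L\'evy density is asymptotic to $ay^{-1-\sigma}$ at zero and locally bounded away from zero. For stick-breaking priors with i.i.d.\ lengths, no tractable partition law is usually available. Still, a truncation with $O(\log n)$ atoms can be made exact, provided that the lengths have a density bounded below by a power near zero and $\EE|\log(1-v_1)|<\infty$ (Theorem~\ref{thm:sticks} and Corollary~\ref{cor:sticks}). Some assumption on the weights is necessary, since the geometric process needs at least linearly many atoms (Theorem~\ref{thm:geometric}).

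The lower bounds use polynomial test functions, an idea that goes back to moment bounds on the number of classes in a population \citep{Harris1959,MaoLindsay2007}. Orthogonal polynomials are also used to build populations that are hard to distinguish from a sample \citep{Valiant2010,WuYang2019}. Those constructions make two sampling laws close. Here all partition probabilities must agree exactly, and the main work is to remove the remaining error while keeping the prior positive and its size essentially unchanged.

\section{From one draw to $n$ draws}\label{sec:general}

A \emph{representation of order $n$} of $G$ is a proper SSP
\[
G^\star=\sum_{j=1}^K w^\star_j\,\delta_{\theta_j},\qquad w_j^\star>0,\qquad K<\infty\quad\text{a.s.},
\]
with the same base measure, such that $n$ draws from $G^\star$ have the same joint law as $n$ draws from $G$. We define $\kappa_n$ as the infimum of $\EE K$ over all such representations. We write $\kappa_n(P)$ when the law $P$ of the weights needs to be shown.

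Given $\bw$, the ties among $n$ draws form a prescribed partition with block sizes $n_1,\dots,n_c$ with probability $\sum w_{j_1}^{n_1}\cdots w_{j_c}^{n_c}$, the sum being over distinct indices. Let $\Fn$ be the linear span of these functions of $\bw$. Its elements are bounded and Lipschitz for the $\ell^1$ distance. Since the weights sum to one, $\Fn$ is the space of all symmetric polynomials of degree at most $n$. It is spanned by the products of total degree at most $n$ of the power sums $\sum_jw_j^i$, and also by those of the elementary symmetric functions $e_i$, defined by $\prod_j(1+w_jz)=\sum_ie_i(\bw)z^i$. Thus $G^\star$ is a representation of order $n$ if and only if
\begin{equation}\label{eq:match}
\EE f(\bw^\star)=\EE f(\bw)\qquad\text{for all }f\in\Fn .
\end{equation}
Condition \eqref{eq:match} concerns only ties, so allowing dependent atom locations would not reduce $\kappa_n$.

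\begin{lemma}\label{lem:mix}
If $P=\int P_\omega\,\PP(\dd\omega)$, then $\kappa_n(P)\le\int\kappa_n(P_\omega)\,\PP(\dd\omega)$.
\end{lemma}

\begin{proof}
Let $\boldsymbol f$ be a basis of $\Fn$. Let $\mathcal C$ be the convex hull of the points $(\boldsymbol f(\bx),k)$, where $k\ge1$ and $\bx$ is a probability vector with $k$ positive entries. In finite dimension, the mean of an integrable random vector lies in any convex set containing its values. Hence $\kappa_n(P)=\inf\{k:(P\boldsymbol f,k)\in\mathcal C\}$. This is a convex function of $P\boldsymbol f$, and it is Borel because $\mathcal C$ is a countable union of compact sets. Jensen's inequality concludes.
\end{proof}

\begin{theorem}\label{thm:general}
For every $n\ge1$, every proper SSP has a representation of order $n$ with a bounded number of atoms. Moreover,
\begin{equation}\label{eq:lower}
\kappa_n\ge\frac{\EE c_N}{1+3N/n^2}\qquad\text{for every }N\ge1.
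\end{equation}
In particular, $\kappa_n\ge\frac14\EE c_{n^2}$.
\end{theorem}

\begin{proof}
Fix $\bw$ with infinitely many positive entries, and relabel so that $w_1,\dots,w_n$ are positive and distinct. Let $W(z)=\prod_{j\le n}(1+w_jz)$. For $k\ge n$, let $W_k$ be the Taylor polynomial of degree $n$ of
\begin{equation}\label{eq:Wk}
W(z)\prod_{j>k}(1+w_jz).
\end{equation}
As $k\to\infty$, $W_k$ tends to $W$, which has $n$ simple negative roots. So for large $k$ we have $W_k(z)=\prod_{j\le n}(1+x_jz)$ with all $x_j>0$. The vector $(x_1,\dots,x_n,w_{n+1},\dots,w_k)$ has the same $e_1,\dots,e_n$ as $\bw$. It is therefore a probability vector, and every $f\in\Fn$ takes the same value on it as on $\bw$. For random weights it follows that $\EE\boldsymbol f(\bw)$ is a finite convex combination of values of $\boldsymbol f$ at finite vectors. This proves the first claim.

If $\phi$ is a polynomial of degree at most $n$ with $\phi(0)=0$ and $\phi\le1$ on $[0,1]$, then $K\ge\sum_j\phi(w^\star_j)$, and \eqref{eq:match} gives
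\begin{equation}\label{eq:test}
\kappa_n\ge\EE\sum_j\phi(w_j).
\end{equation}
Put $d=n+1$ and $x=\sin^2t$, $0\le t\le\pi/2$. The Fej\'er kernel $F_n(x)=\sin^2(dt)/(d^2\sin^2t)$ is a polynomial of degree $n$ in $x$ with $F_n(0)=1$. We claim that
\[
d^2\csc^2(dt)-\csc^2t=\sum_{i=1}^{d-1}\csc^2(t+i\pi/d)\ge\frac{d^2-1}{3}.
\]
On $|t|<\pi/d$ the sum is even and convex, with value $(d^2-1)/3$ at zero. On $[\pi/d,\pi/2]$ the left side is at least $d^2-d^2/4$. This proves the claim, and hence $F_n(x)\le(1+n^2x/3)^{-1}$. Therefore
\begin{equation}\label{eq:fejer}
1-F_n(x)\ge\frac{n^2x}{3+n^2x}\ge\frac{\min(1,Nx)}{1+3N/n^2}.
\end{equation}
Take $\phi=1-F_n$ in \eqref{eq:test} and use $\EE c_N=\EE\sum_j\{1-(1-w_j)^N\}\le\EE\sum_j\min(1,Nw_j)$.
\end{proof}

\begin{remark}
Suppose that $G$ has infinitely many atoms a.s. The $n$ draws can then all be distinct, so $\PP(K\ge n)>0$ in any representation. A small $\EE K$ thus requires a random $K$, and no representation serves for all $n$. Also, if $\EE(\bw^\star\mid\bw)=\bw$, as in the construction of \citet{Mena2025}, the tie probability of $G^\star$ exceeds that of $G$ by $\EE\sum_j(w_j^\star-w_j)^2>0$. Such a construction is never of order two.
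\end{remark}

For power laws, Jacobi polynomials give a better constant than the Fej\'er kernel. With $(x)_m$ the rising factorial, put
\begin{equation}\label{eq:hm}
h_m=\frac1\sigma\Big\{\frac{m!}{(1-\sigma)_m}-1\Big\}\quad(0<\sigma<1),\qquad h_m=\sum_{i=1}^m\frac1i\quad(\sigma=0).
\end{equation}
For $\sigma>0$ we have $\sigma h_m\sim\Gamma(1-\sigma)m^\sigma$. We write $\mathrm{PY}(\sigma,\alpha)$ for the Pitman--Yor process with $0\le\sigma<1$ and $\alpha>-\sigma$; the case $\sigma=0$ is the Dirichlet process.

\begin{proposition}\label{prop:lower}
Let $n\ge2$ and $m=\lfloor n/2\rfloor$.
\begin{enumerate}
\item For $\mathrm{PY}(\sigma,\alpha)$, $\ \kappa_n\ge\EE c_m+(\alpha+\sigma\EE c_m)\,h_m$.
\item For any proper SSP with $\EE c_N\sim DN^\sigma$, where $D>0$ and $0<\sigma<1$,
\[
\liminf_{n\to\infty}\ \kappa_n/\EE c_{n^2}\ge4^{-\sigma}\Gamma(1-\sigma).
\]
\end{enumerate}
\end{proposition}

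\begin{proof}
\textbf{(1)} A size-biased weight $V$ is $\mathrm{Beta}(1-\sigma,\alpha+\sigma)$. The $m$th orthogonal polynomial for this law is $r_m(x)={}_2F_1(-m,m+\alpha;1-\sigma;x)$. Take $\phi=1-r_m^2$. Since $r_m$ is orthogonal to $(1-r_m(x))/x$, the right side of \eqref{eq:test} is $\EE[(1-r_m(V))/V]$. For $\alpha\sigma\ne0$, termwise integration and the Pfaff--Saalsch\"utz formula evaluate it as
\[
\frac\alpha\sigma\sum_{i=1}^m\frac{(-m)_i(m+\alpha)_i(-\sigma)_i}{(1-\sigma)_i(\alpha)_i\,i!}
=\frac\alpha\sigma\Big\{\frac{m!\,(\alpha+\sigma)_m}{(1-\sigma)_m(\alpha)_m}-1\Big\}.
\]
Now use $\alpha+\sigma\EE c_m=\alpha(\alpha+\sigma)_m/(\alpha)_m$ \citep[Section~3.3]{Pitman2006}. The cases with $\alpha\sigma=0$ follow by continuity.

\smallskip
\noindent\textbf{(2)} Use the polynomials $r_m$ with $\alpha=\frac12-\sigma$. They are the Jacobi polynomials $P_m^{(-\sigma,-1/2)}(1-2x)$, normalized at $x=0$. Their series shows that $r_m(t/m^2)$ converges locally uniformly on $\mathbb C$. By \citet[Theorem~7.32.2]{Szego1975}, applied at both endpoints, $r_m(t/m^2)^2\le Ct^{\sigma-1/2}$ for $1\le t\le m^2$. Hence
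\[
|1-r_m(t/m^2)^2|\le C\min(t,\,1+t^{\sigma-1/2}),\qquad 0<t\le m^2.
\]
Let $\bar\mu(x)=\EE\#\{j:w_j>x\}$. Since $\EE c_N=N\int_0^1(1-x)^{N-1}\bar\mu(x)\,\dd x$ and $\bar\mu$ is monotone, Karamata's Tauberian theorem gives $\bar\mu(x)\sim Dx^{-\sigma}/\Gamma(1-\sigma)$. So the tails $m^{-2\sigma}\bar\mu(t/m^2)$ converge to $Dt^{-\sigma}/\Gamma(1-\sigma)$ and are bounded by $Ct^{-\sigma}$. These bounds make small and large $t$ uniformly negligible, and therefore
\[
m^{-2\sigma}\,\EE\sum_j\{1-r_m(w_j)^2\}\longrightarrow D\,I_\sigma,
\]
where $I_\sigma$ depends only on $\sigma$. The computation in (1), for $\mathrm{PY}(\sigma,\frac12-\sigma)$, identifies $I_\sigma=\Gamma(1-\sigma)$. Apply \eqref{eq:test}.
\end{proof}

The upper bounds use three elementary facts. Let $p$ be a polynomial of degree at most $d\ge1$, and put $\|p\|_\ell=\max_{[0,\ell]}|p|$. For $b\ge1$,
\begin{equation}\label{eq:markov}
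\|p'\|_\ell\le\frac{2d^2}{\ell}\|p\|_\ell,\qquad
\|p\|_\ell\le2b\Big(\frac{4d^2}{\ell}\Big)^b\int_0^\ell|p(y)|\,y^{b-1}\dd y .
\end{equation}
The first is Markov's inequality. It shows that $|p|\ge\|p\|_\ell/2$ on an interval of length $\ell/(4d^2)$, which gives the second. The third fact is a form of the Hahn--Banach theorem. For a linear functional $L$ on a space of functions that are integrable for a finite measure $Q$,
\begin{equation}\label{eq:HB}
|Lf|\le\int|f|\,\dd Q\ \text{ for all }f\quad\Longrightarrow\quad Lf=\int fg\,\dd Q\ \text{ for some $g$ with }|g|\le1 .
\end{equation}

\section{Representation via quadrature}\label{sec:crm}

Let $\rho$ be an infinite measure on $(0,\infty)$ with a density, also denoted by $\rho$, and suppose that $\psi(u)=\int(1-e^{-uy})\rho(\dd y)$ is finite. The weights of the associated \emph{normalized completely random measure} are the points of a Poisson process with intensity $\rho$, divided by their sum $T$. In the proofs we also allow a fixed finite list $\bx$ of $|\bx|$ positive masses, with sum $T_0$, to be added to the points before normalizing. The total $T$ then includes $T_0$.

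Let $U_n=\Gamma_n/T$, where $\Gamma_n$ is an independent $\mathrm{Gamma}(n,1)$ variable. This is the latent variable of \citet{James2009}. By the Mecke equation \citep[Chapter~4]{LastPenrose2017}, the expected number of Poisson points hit by $n$ draws is
\begin{equation}\label{eq:clusters}
\int\EE\Big[1-\Big(\frac{T}{T+y}\Big)^n\Big]\rho(\dd y)=\EE\psi(U_n).
\end{equation}

Let $\nu$ be a nonzero measure on $(0,\infty)$ with a density and finite moments of all positive integer orders. Let $t_i$ and $\omega_i$ be the nodes and weights of the $m$-point Gauss rule for $y\,\nu(\dd y)$, and set
\[
\nu^{[m]}=\sum_{i=1}^m\frac{\omega_i}{t_i}\,\delta_{t_i}.
\]
This finite measure has the same moments of orders $1,\dots,2m$ as $\nu$. Its total mass is
\begin{equation}\label{eq:mass}
\Lambda_m(\nu)=\sup_q\int(2q-q^2)\,\dd\nu=\sup_{q\neq0}\frac{(\int q\,\dd\nu)^2}{\int q^2\dd\nu},
\end{equation}
where $q$ ranges over the polynomials of degree at most $m$ with $q(0)=0$. Indeed $2q-q^2\le1$, with equality at all nodes when $1-q$ is the $m$th orthogonal polynomial, normalized at zero. For the gamma weight this polynomial is ${}_1F_1(-m;1-\sigma;\lambda y)$. Arguing as in Proposition~\ref{prop:lower}, now with the Chu--Vandermonde formula, we get
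\begin{equation}\label{eq:laguerre}
\Lambda_m\big(y^{-1-\sigma}e^{-\lambda y}\dd y\big)=\Gamma(1-\sigma)\,\lambda^\sigma h_m .
\end{equation}

\begin{proposition}\label{prop:gauss}
Let $m=\lceil n/2\rceil$ and $\rho_u(\dd y)=e^{-uy}\rho(\dd y)$. For the weights just described,
\[
\kappa_n\le|\bx|+\EE\big[\psi(U_n)+\Lambda_m(\rho_{U_n})\big].
\]
\end{proposition}

\begin{proof}
Write $\PP_\nu$ and $\EE_\nu$ when the Poisson points have intensity $\nu$. For $f\in\Fn$, the function $T^nf$ is a homogeneous symmetric polynomial of degree $n$ in the unnormalized masses. By the Mecke equation, $\EE_\nu[T^nf]$ depends on $\nu$ only through its moments of orders $1,\dots,n$. The gamma integral and exponential tilting give
\[
\EE_\rho f=\int_0^\infty\frac{u^{n-1}}{\Gamma(n)}\,e^{-uT_0-\psi(u)}\,\EE_{\rho_u}[T^nf]\,\dd u .
\]
We may replace $\rho_u$ by $\rho_u^{[m]}$ in the last expectation. Hence
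\[
\frac{u^{n-1}}{\Gamma(n)}\,e^{-uT_0-\psi(u)}\,\dd u\ \ T^n\,\dd\PP_{\rho_u^{[m]}}
\]
is a probability law under which the normalized masses satisfy \eqref{eq:match}, and $u$ is distributed as $U_n$. For a finite intensity $\nu$ with mass $|\nu|$, the number $Z$ of points satisfies
\[
\EE_\nu[ZT^n]=|\nu|\,\EE_\nu T^n+\EE_\nu\sum_y\{T^n-(T-y)^n\},
\]
where the sum is over the Poisson points. The last term also depends only on the first $n$ moments. After integration in $u$, the two terms give $\EE\Lambda_m(\rho_{U_n})$ and \eqref{eq:clusters}.
\end{proof}

\begin{lemma}\label{lem:mass}
Let $m\ge2$, $\ell>0$ and $\varepsilon=\ell/m^2$. Suppose that on $(0,\ell]$ the density of $\nu$ lies between $a_1y^{-1-\sigma}e^{-2my/\ell}$ and $a_2y^{-1-\sigma}$, where $a_1>0$ and $0\le\sigma<1$. Then, for $q$ as in \eqref{eq:mass},
\[
\int|q|\,\dd\nu\le\big\{\nu(\varepsilon,\infty)^{1/2}+C\varepsilon^{-\sigma/2}\big\}\Big(\int q^2\dd\nu\Big)^{1/2},
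\]
with $C$ depending only on $a_1,a_2,\sigma$. In particular, the factor in braces bounds $\Lambda_m(\nu)^{1/2}$.
\end{lemma}

\begin{proof}
Normalize so that $\int q^2\dd\nu=1$. On $(\varepsilon,\infty)$ use the Cauchy--Schwarz inequality. Next apply \eqref{eq:markov}, with $b=2-\sigma$, to $p(y)=(q(y)/y)^2(1-y/\ell)^{2m}$. Since $\int_0^\ell p(y)y^{1-\sigma}\dd y\le1/a_1$, we get $\|p\|_\ell\le C\varepsilon^{\sigma-2}$. On $(0,\varepsilon]$ we have $(1-y/\ell)^m\ge\frac12$, so $|q(y)|\le Cy\,\varepsilon^{\sigma/2-1}$ there. Integrating gives the second term.
\end{proof}

\subsection{Asymptotically minimal representations}

\begin{theorem}\label{thm:main}
Let $G$ be a normalized completely random measure whose L\'evy density satisfies $\rho(y)\sim ay^{-1-\sigma}$ as $y\downarrow0$, with $a>0$ and $0\le\sigma<1$. Then $\kappa_n\asymp\EE c_{n^2}$. If $\sigma=0$, or if $\rho$ is bounded away from zero on compact subsets of $(0,\infty)$, then
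\[
\kappa_n\sim4^{-\sigma}\,\Gamma(1-\sigma)\,\EE c_{n^2}.
\]
This equivalence also holds for every $\mathrm{PY}(\sigma,\alpha)$. For $\sigma>0$ it reads
\[
\kappa_n\sim\frac{\Gamma(1-\sigma)\,\Gamma(1+\alpha)}{\sigma\,\Gamma(\alpha+\sigma)}\Big(\frac n2\Big)^{2\sigma}.
\]
\end{theorem}

Proposition~\ref{prop:gauss} will give the order, but for $\sigma>0$ it does not give the constant. To reach the constant we apply a coarser quadrature to the smallest masses only. This leaves a very small error, which we then cancel by reweighting an event of small probability. The next lemma describes the quadrature.

Assume that $\rho(y)\sim ay^{-1-\sigma}$ with $0<\sigma<1$, and fix $\delta\in(0,1)$ and $M\ge1$. For an integer $N$ and $\ell\in[N^{-1/20},M]$, put
\begin{equation}\label{eq:nuN}
\lambda=N^{9/5},\qquad m_N=\Big\lceil\frac{(1+\delta)N^2}{4\ell\lambda}\Big\rceil,\qquad
\nu_N(\dd y)=e^{-\lambda y}\,\II(y\le N^{-3/2})\,\rho(\dd y),
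\end{equation}
and $\hat\nu_N=\nu_N^{[m_N]}$. For large $N$ we have $N^{1/5}/(4M)\le m_N\le N^{1/4}$. The symbol $\zeta_N$ denotes a sequence that depends only on $\rho,\delta,M$ and is $O(N^{-B})$ for every $B$. It may change from line to line.

\begin{lemma}\label{lem:local}
As $N\to\infty$, the following hold uniformly in $\ell\in[N^{-1/20},M]$.
\begin{enumerate}
\item $|\hat\nu_N|\le(1+o(1))\,\dfrac a\sigma\,\Gamma(1-\sigma)^2\Big(\dfrac{(1+\delta)N^2}{4\ell}\Big)^\sigma$.
\item For $0\le\beta\le1/\ell$ and every polynomial $p$ of degree at most $N+1$ with $p(0)=0$,
\[
\Big|\int p\Big(\frac{y}{1+\beta y}\Big)\,(\hat\nu_N-\nu_N)(\dd y)\Big|\le\zeta_N\|p\|_\ell .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $m=m_N$ and $y_1=N^{-3/2}$.

\smallskip
\noindent\textbf{(1)} Let $\nu_0(\dd y)=ay^{-1-\sigma}e^{-\lambda y}\dd y$, so that $\nu_N=(1+o(1))\nu_0$ uniformly on $(0,y_1]$. Take $q$ as in \eqref{eq:mass} with $\int q^2\dd\nu_0=1$. The three-term recurrence for Laguerre polynomials, applied to $q(y)/y$, gives $\int yq^2\dd\nu_0\le Cm/\lambda$. Thus $\int_{y_1}^\infty q^2\dd\nu_0\le Cm/(\lambda y_1)=o(1)$, and so $\int q^2\dd\nu_N=1+o(1)$. Lemma~\ref{lem:mass}, on the interval $(0,m/\lambda]$, gives $\int|q|\,\dd\nu_0\le C(m\lambda)^{\sigma/2}$. Therefore
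\[
\Big|\int q\,\dd\nu_N-\int q\,\dd\nu_0\Big|\le o(1)\int|q|\,\dd\nu_0+\nu_0(y_1,\infty)^{1/2}=o\big((m\lambda)^{\sigma/2}\big).
\]
The claim follows from \eqref{eq:mass} and \eqref{eq:laguerre}.

\smallskip
\noindent\textbf{(2)} Put $z=y/(1+\beta y)$. Then $p(z)/y=(1-\beta z)p(z)/z$ is a polynomial in $z$ of degree at most $N+1$. By \eqref{eq:markov}, it is bounded on $[0,\ell]$ by $2(N+1)^2\ell^{-1}\|p\|_\ell$. Expand it in the Chebyshev polynomials of $[0,\ell]$; the coefficients are at most twice that bound. It therefore suffices to show that the Gauss rule for $y\,\nu_N(\dd y)$ has error at most $\zeta_N$ on each function
\[
g(y)=\cos\big(2k\arcsin\sqrt{z/\ell}\,\big),\qquad 0\le k\le N+1 .
\]

Set $y=s^2$. Then $g$ is the real part of $e^{2iks/\sqrt\ell}\,e^{i\chi(s)}$, where $\chi$ is analytic on $|s|\le\sqrt\ell/2$ and $|\chi(s)|\le Ck|s|^3\ell^{-3/2}$. For large $N$ we have $|\chi|\le1$ on the complex disc $|s|\le N^{-1/2}$. Fix an integer $D$. By Cauchy's estimates, the Taylor polynomial $q_1$ of degree $D$ of $e^{i\chi}$ has error $O(N^{-D/4})$ on $|s|\le\sqrt{y_1}=N^{-3/4}$.

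For the other factor, put $\gamma=k^2/(\ell\lambda)$ and use the Hermite expansion
\[
e^{2iks/\sqrt\ell}=e^{-\gamma/2}\sum_{j\ge0}\frac{(i\sqrt\gamma)^j}{j!}\,\mathrm{He}_j(2\sqrt\lambda\,s).
\]
Cram\'er's inequality gives $|\mathrm{He}_j(x)|\le2\sqrt{j!}\,e^{x^2/4}$ for real $x$ \citep[22.14.17]{AS1964}. So the partial sum $q_2$ of degree $d=4m-2-D$ has error at most
\[
2e^{\lambda s^2}\sum_{j>d}\big(e^{-\gamma}\gamma^j/j!\big)^{1/2}.
\]
By the choice of $m$, we have $\gamma\le d/(1+\delta/2)$ for large $N$. For $j>d$ it follows that $e^{-\gamma}\gamma^j/j!\le\{(\gamma/j)e^{1-\gamma/j}\}^j\le e^{-cj}$, with $c>0$ depending only on $\delta$. The sum is thus exponentially small in $m$.

The even part of $\operatorname{Re}(q_1q_2)$ is a polynomial $q$ in $y$ of degree at most $2m-1$, and
\[
|g(y)-q(y)|\le C_DN^{-D/4}e^{\lambda y},\qquad 0\le y\le y_1 .
\]
The Gauss rule has its nodes in $(0,y_1)$ and is exact on $q$. It underestimates the integral of $e^{\lambda y}$, whose derivative of order $2m$ is positive, and $\int e^{\lambda y}y\,\nu_N(\dd y)\le\int_0^1y\,\rho(\dd y)$. Its error on $g$ is therefore $O(N^{-D/4})$, and $D$ is arbitrary.
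\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: the order of growth, and the case $\sigma=0$.}
Write $\bar\rho(t)=\rho(t,\infty)$. Since $\PP(T\le t)\le e^{-\bar\rho(t)}$, we have $\EE\log^+(1/T)<\infty$, and all negative moments of $T$ are finite when $\sigma>0$. As $u\to\infty$, $\psi(u)\sim a\log u$ if $\sigma=0$, and $\psi(u)\sim a\Gamma(1-\sigma)u^\sigma/\sigma$ otherwise. So \eqref{eq:clusters} gives
\begin{equation}\label{eq:EcN}
\EE c_N\sim a\log N\quad(\sigma=0),\qquad
\EE c_N\sim\frac a\sigma\,\Gamma(1-\sigma)\,\EE[T^{-\sigma}]\,N^\sigma\quad(\sigma>0).
\end{equation}
The required lower bounds follow from \eqref{eq:lower} with $N=\lfloor n^2/\log n\rfloor$ when $\sigma=0$, and from Proposition~\ref{prop:lower} otherwise.

Choose $y_0$ such that $\rho(y)y^{1+\sigma}\in[a/2,2a]$ on $(0,y_0]$. Let $m=\lceil n/2\rceil$, and apply Lemma~\ref{lem:mass} to $\rho_u$ with $\ell=\min(y_0,2m/u)$ and $u=U_n$. If $\sigma>0$, we get $\EE\Lambda_m(\rho_{U_n})\le C\,\EE\varepsilon^{-\sigma}=O(n^{2\sigma})$, and Proposition~\ref{prop:gauss} gives the order. If $\sigma=0$, then $\Lambda_m(\rho_u)\le(1+\delta)\rho_u(\varepsilon,\infty)+C_\delta$ for any $\delta>0$, while
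\[
\psi(u)+\rho_u(\varepsilon,\infty)\le\bar\rho(\varepsilon)+u\int_0^\varepsilon y\,\rho(\dd y)\le\bar\rho(\varepsilon)+C .
\]
Since $\EE\log(1/\varepsilon)=2\log n+O(1)$, we obtain $\kappa_n\le(2a+o(1))\log n$. This settles $\sigma=0$, including the Dirichlet process.

In Steps 2--4 we assume that $\sigma>0$ and that $\rho$ is locally bounded away from zero. We allow one additional fixed mass $J\ge0$, included in $T$, and prove
\begin{equation}\label{eq:goal}
\limsup_{n\to\infty}\frac{\kappa_n}{n^{2\sigma}}\le4^{-\sigma}\frac a\sigma\,\Gamma(1-\sigma)^2\,\EE[T^{-\sigma}].
\end{equation}
With $J=0$, this and \eqref{eq:EcN} complete the proof for normalized completely random measures.

\smallskip
\noindent\textbf{Step 2: conditioning on the larger masses.}
Fix $\delta$ and $M$, and put
\[
\mu_\infty(\dd y)=\nu_n(\dd y)+n^{-1}\II(y\le M)\,\dd y .
\]
The density of $\rho-\nu_n$ is at least $(1-e^{-y})\rho(y)$, which is bounded away from zero on $(0,M]$. So for large $n$, $\rho-\mu_\infty$ is a positive measure, and its mass is $O(n^{9\sigma/5})$. Split the Poisson process into independent parts with intensities $\mu_\infty$ and $\rho-\mu_\infty$. Let $\bx$ consist of the second part and of $J$, if positive. Let $T_0$ be its sum, and set
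\[
\ell=(1/T_0+1/M)^{-1}.
\]
Then $\EE|\bx|=o(n^{2\sigma})$ and $\EE(T-T_0)\to0$. Also $\PP(T_0\le t)\le C\exp(-ct^{-\sigma})$ for $t\ge n^{-3/2}$, because $T_0\le t$ excludes points larger than $t$. Call $\bx$ \emph{good} if $\ell\ge n^{-1/20}$. The tail bound gives uniform integrability, so
\begin{equation}\label{eq:good}
\EE[\ell^{-\sigma};\ \bx\text{ good}]\to\EE(1/T+1/M)^\sigma,\qquad
\PP(\bx\text{ not good})\le C\exp(-cn^{\sigma/20}).
\end{equation}

By Lemma~\ref{lem:mix} we may treat each $\bx$ separately. If $\bx$ is not good, condition also on the points with intensity $n^{-1}\II(y\le M)\dd y$, and apply Proposition~\ref{prop:gauss} to $\nu_n$. Lemma~\ref{lem:mass}, on the interval $(0,1/(n^{9/5}+u)]$, bounds the quadrature mass by $Cn^{2\sigma}(n^{9/5}+u)^\sigma$. By \eqref{eq:good} and the Cauchy--Schwarz inequality, these $\bx$ contribute $o(1)$ to the expected number of atoms, apart from the term $|\bx|$.

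\smallskip
\noindent\textbf{Step 3: a path of finite intensities.}
Fix a good $\bx$. For each $N\ge n$, use \eq:ref{eq:nuN} with this $\ell$. Powers of $n$ and $1/\ell$ can be absorbed into $\zeta_N$. By Lemma~\ref{lem:local}(2) with $\beta=0$, \eqref{eq:markov} and \eqref{eq:HB}, there is a function $k_N$ supported on $(0,\ell]$, with $|k_N|\le\zeta_N$, such that
\[
\eta_N(\dd y)=\hat\nu_N(\dd y)-\nu_N(\dd y)+k_N(y)\,\dd y
\]
has vanishing moments of orders $1,\dots,n$. Define
\[
\mu_N=(\nu_n-\nu_N)+\hat\nu_N+\{n^{-1}\II(y\le M)+k_N(y)\}\,\dd y,
\]
so that $\mu_N-\mu_\infty=\eta_N$. For large $n$, this is a positive measure with mass $O(N^3)$, and it dominates $(2n)^{-1}\dd y$ on $(0,M]$. Extend $\mu_s$ to real $s\ge n$ by linear interpolation. Let $P_s$ be the law of a Poisson process $Y$ with intensity $\mu_s$, for $n\le s\le\infty$.

For $f\in\Fn$, let $f(Y)$ be the value of $f$ at the normalized union of $\bx$ and $Y$, and let $T_Y$ be the sum of that union. We claim that, for large $n$ and almost every $s\ge n$,
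\begin{equation}\label{eq:derivative}
\Big|\frac{\dd}{\dd s}P_sf\Big|\le s^{-6}P_s|f|\qquad\text{for all }f\in\Fn .
\end{equation}

Let $p$ have degree at most $n$, and put $z=y/(1+\beta y)$. The integral $\int\{p(z)-p(0)\}\dd\eta_N$ vanishes at $\beta=0$. Its derivative in $\beta$ is $-\int z^2p'(z)\,\dd\eta_N$, and $z^2p'(z)$ has degree at most $N+1$. Lemma~\ref{lem:local}(2), the bound on $k_N$ and \eqref{eq:markov} give
\[
\Big|\int\{p(z)-p(0)\}\,\dd\eta_N\Big|\le\beta\zeta_N\|p\|_\ell\le\beta\zeta_N\int_0^\ell|p(z)|\,z\,\dd z,\qquad0\le\beta\le1/\ell .
\]
Now fix $Y$ and take $\beta=1/T_Y\le1/\ell$. Adding a point $y$ inserts a weight $\beta z$ and multiplies the other weights by $1-\beta z$. Hence $f(Y+\delta_y)=p(z)$ for a polynomial $p$ of degree at most $n$ with $p(0)=f(Y)$. The image of $[0,M]$ under $y\mapsto z$ contains $[0,\ell]$, and $z\,\dd z\le y\,\dd y$. Also $\beta\le(1+M/\ell)/(T_Y+y)$ for $y\le M$. For every $s$ we therefore have
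\[
\Big|\int\{f(Y+\delta_y)-f(Y)\}\,\eta_N(\dd y)\Big|\le\zeta_N\int|f(Y+\delta_y)|\,\frac{y}{T_Y+y}\,\mu_s(\dd y).
\]
By the Mecke equation, the $P_s$-expectation of the last integral is
\[
P_s\Big[\,|f(Y)|\sum_{y\in Y}\frac{y}{T_Y}\Big]\le P_s|f| .
\]
Finally, for $N<s<N+1$, differentiating $P_sf=e^{-|\mu_s|}\sum_{k\ge0}\int f\,\dd\mu_s^{\otimes k}/k!$ gives
\[
\frac{\dd}{\dd s}P_sf=P_s\int\{f(Y+\delta_y)-f(Y)\}\,(\eta_{N+1}-\eta_N)(\dd y).
\]
The last three displays prove \eqref{eq:derivative}, with a threshold for $n$ that does not depend on $\bx$.

\smallskip
\noindent\textbf{Step 4: removing the error.}
The processes with laws $P_N$ and $P_\infty$ can be coupled so that the sum of the points they do not share has mean at most $2\int y\,\dd\nu_N+\int y|k_N|\,\dd y$, which tends to zero. As $T_0>0$ and $f$ is Lipschitz, $P_Nf\to P_\infty f$. Let
\[
Q=\int_n^\infty s^{-6}P_s\,\dd s,\qquad \bar P=(1-|Q|)P_n+Q .
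\]
By \eqref{eq:derivative}, $|P_\infty f-P_sf|\le Q|f|$ for every $s\ge n$. Since $\bar P$ is a mixture of the $P_s$, also $|P_\infty f-\bar Pf|\le Q|f|$. By \eqref{eq:HB} there is a function $g$ with $|g|\le1$ such that
\[
P^\star=(1-|Q|)P_n+(1+g)Q
\]
agrees with $P_\infty$ on $\Fn$. This measure is positive, and it has mass one because $1\in\Fn$. It is carried by finite configurations, so it defines a representation of order $n$ of the conditional law given $\bx$. Its expected number of atoms is at most
\[
|\bx|+|\mu_n|+2\int_n^\infty s^{-6}|\mu_s|\,\dd s=|\bx|+|\hat\nu_n|+o(1).
\]
Average over $\bx$, using Lemma~\ref{lem:local}(1) and \eqref{eq:good}. Letting $\delta\downarrow0$ and $M\to\infty$ proves \eqref{eq:goal}.

\smallskip
\noindent\textbf{Step 5: the Pitman--Yor process with $\sigma>0$.}
Let $J\sim\mathrm{Gamma}(1-\sigma,1)$ and $S\sim\mathrm{Gamma}(1+\alpha/\sigma,1)$ be independent. Given them, take the L\'evy density $S\sigma y^{-1-\sigma}e^{-y}/\Gamma(1-\sigma)$. By \citet[Proposition~21]{PitmanYor1997}, the normalized Poisson points are the weights of $\mathrm{PY}(\sigma,\alpha+\sigma)$, and their sum is an independent $\mathrm{Gamma}(\alpha+\sigma,1)$ variable. Adding $J$ supplies a first length with law $\mathrm{Beta}(1-\sigma,\alpha+\sigma)$, and so produces $\mathrm{PY}(\sigma,\alpha)$.

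Given $(J,S)$, the bound \eqref{eq:goal} applies. Proposition~\ref{prop:gauss} and \eqref{eq:laguerre} bound the conditional value of $\kappa_n/n^{2\sigma}$ by $1+CS\,\EE[1+T^{-\sigma}\mid J,S]$, for all $n$. After size-biasing by $S$, the total $T$ is $\mathrm{Gamma}(1+\alpha+\sigma,1)$. Hence
\[
\EE[ST^{-\sigma}]=\frac{\Gamma(1+\alpha)}{\sigma\,\Gamma(\alpha+\sigma)}=\lim_{N\to\infty}\frac{\EE c_N}{N^\sigma}.
\]
Lemma~\ref{lem:mix} and the reverse Fatou lemma give the upper bound, and Proposition~\ref{prop:lower} gives the lower bound.
\end{proof}

Theorem~\ref{thm:main} covers the normalized stable, inverse-Gaussian and generalized gamma processes. It also exhibits a threshold at $\sigma=\frac12$. Below it, $o(n)$ components suffice on average. Above it, the expected number of components of any exact finite mixture grows faster than the number of observations.

\section{Representation via reweighted sticks}\label{sec:sticks}

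General stick-breaking priors have no Poisson structure. We use instead the possibility of placing a new stick in front of the others. For a law $P$ of ranked weights, let $PI_v$ be the law of the ranked version of $(v,(1-v)\bw)$ when $\bw\sim P$. For a law $H$ on $(0,1)$, put $I_H=\int I_v\,H(\dd v)$. We consider the conditions
\begin{align}
&H(\dd v)\ge c\,v^{b-1}\dd v\ \text{ on }(0,v_0),\qquad\text{for some }c>0,\ b\ge1,\ v_0\in(0,1),\label{eq:H}\\
&P\ge\varrho\,PI_H\ \text{ as measures},\qquad\text{for some }\varrho\in(0,\tfrac12].\label{eq:insert}
\end{align}
Every beta law satisfies \eqref{eq:H}. Condition \eqref{eq:insert} is a quantitative analogue of insertion tolerance for point processes \citep{HolroydSoo2013}. Let $\tau(\varepsilon)$ be the least number of atoms of $G$ that carry mass at least $1-\varepsilon$.

\begin{theorem}\label{thm:sticks}
Let $G$ be a proper SSP whose weights satisfy \eqref{eq:H} and \eqref{eq:insert}. There is a constant $c_H>0$, depending only on $H$ through \eqref{eq:H}, such that for all $n\ge1$,
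\[
\kappa_n\le\frac{\EE\,\tau(c_H\,\varrho\,n^{-2b-2})}{1-\varrho}+2 .
\]
\end{theorem}

\begin{proof}
Write $P=(1-\varrho)P^\circ+\varrho PI_H$, where $P^\circ$ is a probability law with $P^\circ\le P/(1-\varrho)$. Iterating gives $P=(1-\varrho)\sum_{j\ge0}\varrho^jP^\circ I_H^j$. Put $\varepsilon=c_H\varrho n^{-2b-2}$, with $c_H\le v_0$ to be chosen. By Lemma~\ref{lem:mix}, it suffices to fix a ranked sequence $\bw$ and to represent
\[
P_{\bw}=(1-\varrho)\sum_{j\ge0}\varrho^j\,\delta_{\bw}I_H^j
\]
with at most $k+2$ atoms on average, where $k$ is the value of $\tau(\varepsilon)$ at $\bw$.

Let $\bx$ be the renormalized vector $(w_1,\dots,w_k)$, and put $u_i=w_{k+i}/(w_1+\dots+w_{k+i})$. Then $\sum_iu_i\le2\varepsilon\le v_0$. The law $\delta_{\bx}I_{u_1}\cdots I_{u_r}$ is the point mass at the renormalized truncation at $k+r$, so it converges to $\delta_{\bw}$ on $\Fn$.

For $f\in\Fn$, the function $f(v,(1-v)\bw)$ belongs to $\Fn$ as a function of $\bw$. It is a polynomial of degree at most $n$ in $v$, equal to $f(\bw)$ at $v=0$. For any polynomial $p$ of this degree and $0\le u\le v_0$, \eqref{eq:markov} and \eqref{eq:H} give
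\[
|p(u)-p(0)|\le C_Hn^{2b+2}u\int|p|\,\dd H .
\]
By \eqref{eq:HB} there is a function $g_u$, with $|g_u|\le C_Hn^{2b+2}u$, such that as operators on $\Fn$,
\[
I_u=\mathrm{Id}+\int I_v\,g_u(v)\,H(\dd v).
\]
Substitute this for each $I_{u_i}$ and expand the product. On $\Fn$ we obtain
\[
\delta_{\bw}=\sum_{j\ge0}\int a_j(v_1,\dots,v_j)\,\delta_{\bx}I_{v_1}\cdots I_{v_j}\,\dd H^{\otimes j},\qquad
a_j=\sum_{i_1<\dots<i_j}\ \prod_{l=1}^jg_{u_{i_l}}(v_l).
\]
Here $a_0=1$ and $|a_j|\le(2C_Hc_H\varrho)^j/j!$, which justifies the passage to the limit. Consequently $P_{\bw}$ agrees on $\Fn$ with
\begin{equation}\label{eq:reweighted}
(1-\varrho)\sum_{j\ge0}\varrho^j\int\Big\{\sum_{i=0}^j\varrho^{-i}a_i(v_1,\dots,v_i)\Big\}\,\delta_{\bx}I_{v_1}\cdots I_{v_j}\,\dd H^{\otimes j}.
\end{equation}
Choose $c_H$ so that $2C_Hc_H\le\log2$. The factor in braces then lies in $[0,2]$. So \eqref{eq:reweighted} is a positive measure, with mass one because $1\in\Fn$. Its $j$th term is carried by vectors with $k+j$ atoms, and the expected number of atoms is at most $k+2\varrho/(1-\varrho)\le k+2$.
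\end{proof}

The representation \eqref{eq:reweighted} discards the tail and compensates by changing the law of a few leading sticks. We apply it to the following family. Draw $v_1$ from $H$. At each later step, independently, keep $v_{j+1}=v_j$ with probability $\pi$, and otherwise draw $v_{j+1}$ afresh from $H$. These are Markov stick-breaking priors in the sense of \citet{GilLeyva2026}. The value $\pi=0$ gives i.i.d.\ lengths, and $\pi=1$ gives the geometric process.

\begin{corollary}\label{cor:sticks}
Suppose that $0\le\pi<1$, that $H$ satisfies \eqref{eq:H}, and that $\mu=\EE[-\log(1-v_1)]$ is finite. Then $\EE c_{n^2}\sim(2/\mu)\log n$ and
\[
\frac2\mu\le\liminf_{n\to\infty}\frac{\kappa_n}{\log n}\le\limsup_{n\to\infty}\frac{\kappa_n}{\log n}\le\frac{2b+2}{\mu}.
\]
\end{corollary}

\begin{proof}
Given that $v_2$ is drawn afresh, the weights have law $PI_H$. So \eqref{eq:insert} holds for all small $\varrho$. The runs between fresh draws are i.i.d. A run has mean length $1/(1-\pi)$, and it lowers the logarithm of the remaining mass by $\mu/(1-\pi)$ on average. The elementary renewal theorem and Wald's identity give $\EE\tau(\varepsilon)\le(1+o(1))\log(1/\varepsilon)/\mu$. The upper bound follows from Theorem~\ref{thm:sticks} on letting $\varrho\downarrow0$.

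We also have $\EE c_N\le\EE\tau(1/N)+1$. In the other direction, $-j^{-1}\log w_j\to\mu$ in probability. Hence, for any $\delta>0$, the probability that $N$ draws hit atom $j$ tends to one uniformly in $j\le(1-\delta)\log N/\mu$. Thus $\EE c_N\sim\log N/\mu$, and \eqref{eq:lower} with $N=\lfloor n^2/\log n\rfloor$ gives the lower bound.
\end{proof}

\subsection{Geometric and deterministic weights}

For a single draw, the geometric process has the simplest representation in \citet{Mena2025}, with $K$ equal weights. For a sample it is exponentially more costly than the priors of Corollary~\ref{cor:sticks}. Its weights satisfy polynomial identities, and any exact representation must satisfy them too.

\begin{theorem}\label{thm:geometric}
Let $w_j=v(1-v)^{j-1}$, where $v$ has any law on $(0,1)$. Every representation of order $n$ satisfies
\[
\PP\Big(K>\frac{n-6}{4}\Big)\ge1-\PP(c_n=1),
\]
and $\PP(c_n=1)\to0$. In the other direction, $\kappa_n\le n+1+6\,\EE v^{-2}$. In particular, $\kappa_n\asymp n$ when $\EE v^{-2}<\infty$.
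\end{theorem}

\begin{proof}
Put $q=1-v$. The product $E(z)=\prod_j(1+w_jz)$ satisfies $E(z)=(1+vz)E(qz)$. Comparing coefficients gives $e_{j-1}/e_j=(q^{1-j}-q)/v$. Hence $q=e_2/(1-e_2)$ and $q\,e_j/e_{j+1}=e_{j-1}/e_j+q$. It follows that
\[
R_j=e_2e_j^2-e_{j+1}\{(1-e_2)e_{j-1}+e_2e_j\}
\]
vanishes at $\bw$, whatever the value of $v$. If $4j+6\le n$, then $R_j^2\in\Fn$, so \eqref{eq:match} forces $R_j(\bw^\star)=0$ a.s. A vector with exactly $j\ge2$ positive entries has $R_j=e_2e_j^2>0$. Thus $K=1$ or $K>(n-6)/4$ a.s. Finally, $\PP(K=1)\le\PP(c_n=1)=\EE\sum_jw_j^n\to0$.

For the upper bound, fix $v$ and use \eqref{eq:Wk} with $k=n+\lceil6/v^2\rceil$. Put $\lambda=-\log q\ge v$ and $z_i=-q^{1/2-i}/v$, $0\le i\le n$. Then $W(z_i)$ has sign $(-1)^i$. By convexity of $\log\coth$,
\[
\log\frac{W(|z_i|)}{|W(z_i)|}\le2\sum_{l\ge0}\log\coth\frac{\lambda(l+1/2)}2\le\frac2\lambda\int_0^\infty\log\coth\frac x2\,\dd x\le\frac5v .
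\]
The discarded mass is $q^k$, and $q^k|z_i|\le e^{-6/v}/v\le\frac12e^{-5/v}$. All Taylor coefficients involved are nonnegative, so
\[
|W_k(z_i)-W(z_i)|\le W(|z_i|)\big(e^{q^k|z_i|}-1\big)<W(|z_i|)\,e^{-5/v}\le|W(z_i)| .
\]
Thus $W_k$ alternates in sign at $z_0,\dots,z_n$ and has $n$ negative roots. As in Theorem~\ref{thm:general}, $k$ atoms suffice for this $v$. Apply Lemma~\ref{lem:mix}.
\end{proof}

\begin{remark}
Deterministic weights $w_1\ge w_2\ge\dots>0$ are also costly. Let $k=\lfloor n/4\rfloor\ge1$ and
\[
\phi(x)=1-F_{2k}(x/w_k)\prod_{j\le k}(1-x/w_j)^2 .
\]
Since $F_{2k}$ is the square of a polynomial, $\phi\le1$. Then \eqref{eq:test} and \eqref{eq:fejer} give $\kappa_n\ge\frac14\sum_j\min(1,4k^2w_j/w_k)$. This is always at least of order $n$, and at least of order $n^{1+2\sigma}$ when $w_j\asymp j^{-1/\sigma}$. So the sizes in Theorem~\ref{thm:main} and Corollary~\ref{cor:sticks} depend on using the randomness of the prior. In particular, a logarithmic size is impossible if exactness is required conditionally on an infinite weight sequence.
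\end{remark}

\section{Mixture modeling and posterior computation}

In a mixture model for $n$ observations, replacing $G$ by a representation of order $n$ preserves the joint law of the latent parameters and the data. The marginal likelihood and the posterior law of the partition and cluster parameters are therefore unchanged, for every kernel. A representation of order $n+r$ also preserves the first $r$ posterior moments of the set masses $G(A)$, since these are predictive probabilities for $r$ further draws. The variable $K$ depends on the representation and should not be read as a number of subpopulations.

For the Pitman--Yor family the quadrature construction has a closed form. Let $m=\lceil n/2\rceil$, and let $(t_i,\omega_i)_{i\le m}$ be the Gauss rule for the $\mathrm{Gamma}(1-\sigma,1)$ law. Put $\xi(t_i)=\omega_i/t_i$. By \eqref{eq:laguerre} and exactness of the rule,
\begin{equation}\label{eq:xi}
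\sum_i\xi(t_i)=h_m,\qquad\sum_i\xi(t_i)\,t_i^{\,j}=(1-\sigma)_{j-1},\quad1\le j\le n .
\end{equation}

\begin{proposition}\label{prop:explicit}
For $k\ge1$ and $y_1,\dots,y_k\in\{t_1,\dots,t_m\}$, set
\begin{equation}\label{eq:explicit}
\PP(K=k,y_1,\dots,y_k)=\frac{\prod_{i=1}^{k-1}(\alpha+i\sigma)}{k!\,(\alpha+1)_{n-1}\,(1+\sigma h_m)^{k+\alpha/\sigma}}\Big(\sum_{j=1}^ky_j\Big)^n\prod_{j=1}^k\xi(y_j),
\end{equation}
where $(1+\sigma h_m)^{k+\alpha/\sigma}$ means $e^{\alpha h_m}$ if $\sigma=0$. This is a probability law, and $w_j^\star=y_j/\sum_iy_i$ defines a representation of order $n$ of $\mathrm{PY}(\sigma,\alpha)$. Given the partition of the sample, $K-c_n$ has mean $(\alpha+\sigma c_n)h_m$. It is Poisson if $\sigma=0$, and negative binomial with shape $c_n+\alpha/\sigma$ otherwise.
\end{proposition}

\begin{proof}
Multiply \eqref{eq:explicit} by the conditional probability of a partition with block sizes $n_1,\dots,n_c$. The factor $(\sum_jy_j)^n$ cancels. There are $k!/(k-c)!$ ways to assign components to the blocks. Summing over the $y_j$ with \eqref{eq:xi}, and writing $r=k-c$, we obtain
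\[
\frac{\prod_{i=1}^{c-1}(\alpha+i\sigma)}{(\alpha+1)_{n-1}}\prod_{j=1}^c(1-\sigma)_{n_j-1}
\ \times\ \frac{h_m^r\prod_{i=c}^{c+r-1}(\alpha+i\sigma)}{r!\,(1+\sigma h_m)^{r+c+\alpha/\sigma}} .
\]
The first factor is the Pitman--Yor partition probability. The second is the stated probability mass function in $r$.
\end{proof}

The same factorization gives a Gibbs sampler for observations $x_1,\dots,x_n$. Given the partition, draw the number $K-c_n$ of empty components from the law above. Then update
\begin{align*}
\PP(y_j=t\mid\cdots)&\propto\xi(t)\,t^{n_j},\qquad t\in\{t_1,\dots,t_m\},\\
\PP(\dd\theta_j\mid\cdots)&\propto G_0(\dd\theta_j)\prod_{i:z_i=j}f(x_i\mid\theta_j),\\
\PP(z_i=j\mid\cdots)&\propto y_j\,f(x_i\mid\theta_j),\qquad j=1,\dots,K,
\end{align*}
where $n_j=0$ for an empty component. The allocations $z_i$ are conditionally independent, and each ranges over all $K$ components.

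\smallskip
{\it Dirichlet process.}
The number of empty components is Poisson with mean $\alpha h_{\lceil n/2\rceil}$, whatever the data. Propositions~\ref{prop:lower} and~\ref{prop:explicit} give, for $n\ge2$,
\[
\EE c_{\lfloor n/2\rfloor}+\alpha h_{\lfloor n/2\rfloor}\le\kappa_n\le\EE c_n+\alpha h_{\lceil n/2\rceil}.
\]
Since $\EE c_n=\sum_{i=0}^{n-1}\alpha/(\alpha+i)$, both sides equal $2\alpha\log n+O(1)$, and their difference tends to $\alpha\log2$.

\smallskip
{\it Two-parameter Pitman--Yor.}
Here $\EE K=\EE c_n+(\alpha+\sigma\EE c_n)h_m\sim2^\sigma\kappa_n$, so the explicit mixture is asymptotically within a factor two of the minimum. Its size has finite mean for every $\sigma<1$. For comparison, the index of \citet{Mena2025} under an exponential schedule has infinite mean when $\sigma\ge\frac12$.

\section{Conclusions}

At any fixed sample size, a mixture driven by a proper SSP is exactly a finite mixture, with a number of components shared by all observations. The expected number of components is at least of the order of the number of clusters in a sample of squared size. This order is attained, with a sharp constant, by Pitman--Yor processes and by normalized completely random measures under the conditions of Theorem~\ref{thm:main}. It is also attained by the stick-breaking priors of Corollary~\ref{cor:sticks}. The geometric process with fixed $v$ has logarithmic cluster growth and yet needs linearly many components, so cluster growth alone does not determine the size.

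Some questions remain. Corollary~\ref{cor:sticks} does not identify the leading constant. For $\sigma>0$, the representation attaining \eqref{eq:square} comes from a duality argument, and the closed form \eqref{eq:explicit} is larger by the factor $2^\sigma$. We have also not studied the mixing of the associated samplers, which matters together with their size.

\end{document}
```

Typesetting correction: in the first line of Step 3 of the proof of Theorem 2, `\eq:ref{eq:nuN}` should read `\eqref{eq:nuN}`.
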